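# OPTIMAL AFTER REWEIGHTING: FAITHFUL LAYOUTS ASYMPTOTICALLY MINIMIZE ENERGY UNDER GAUSSIAN NOISE WHEN NO BRANCH DOMINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A layout of class prototypes is *faithful* to a weighted taxonomy when squared distances between prototypes equal path lengths in the tree. Such layouts make milder mistakes in experiments. We ask whether any other geometry can do better when features are prototypes plus isotropic Gaussian noise. Each internal node carries a tolerance, at most 1/2, for mistakes that cross it, and every class must meet these tolerances. The resource is *energy*, half the mean squared norm of the prototypes.

For a taxonomy of any shape and depth and any class prior, we give an explicit formula $\bar\Lambda$ for the least energy, over all layouts and all classifiers. Its relative error is $O(\sqrt\eta+\bar\Lambda^{-1/8})$, where $\eta$ is at most the largest mass of a top-level branch. To this accuracy, the optimum is attained by a linear head on a layout that is faithful to the same taxonomy, with new edge weights given in closed form. We deduce that, for balanced classes and any metric notion of severity whose small balls hold a small share of the classes, a layout faithful to some tree is asymptotically energy-optimal, up to a polylogarithmic factor in severity.

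## 1 INTRODUCTION

A *taxonomy* $\mathcal T$ is a rooted tree whose $K$ leaves are the classes. Confusing two classes is more severe when their lowest common ancestor is higher (Bertinetto et al., 2020). Given edge weights with path metric $d_{\mathcal T}$, prototypes $m_u$ are *faithful* if

$$\|m_u-m_v\|^2=d_{\mathcal T}(u,v)\qquad\text{for all classes }u,v. \tag{1}$$

Anonymous (2027) introduced this condition, characterized the heads that satisfy it, and observed that they lower mistake severity. Their explanation is that features drift away from their prototypes, and a faithful layout sends that drift toward related classes.

Is a faithful layout the best way to do this? Condition (1) leaves $O(K)$ free parameters out of about $K^2/2$, and it forces a whole subtree to share one component, however different its classes are. On an irregular taxonomy with a skewed prior, one would expect a price. We prove that, under Gaussian drift and with no dominant branch, there is none to leading order, provided that the edge weights are chosen correctly.

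Prior optimality results come from coding theory. For a flat set of equiprobable classes, orthogonal layouts have the best error exponent (Gallager, 1968). The regular simplex is exactly optimal among equal-norm layouts (Mulgund, 2026), though not always under an average energy constraint (Steiner, 1994). Layered layouts go back to superposition coding (Cover, 1972), and appear in tree codes (Sahai, 2006) and hierarchical classifiers (Dekel et al., 2004). Converses for mistakes of unequal importance are known for special bits or messages (Borade et al., 2009; Nazer et al., 2013), and for moments of order at least two of a scalar estimation error (Burnashev, 1985; see Weinberger & Merhav, 2017). These results do not cover an arbitrary tree with an arbitrary prior.

We make three contributions. **First,** we give a formula for the energy that each class needs, and a faithful layout that attains it up to lower-order terms (§2, §3). **Second,** we prove a matching lower bound against all layouts and classifiers when no branch dominates. Its constants do not depend on the depth, degrees, prior or dimension (§5). **Third,** we bound what a taxonomy can save, and extend the result for balanced classes to general metrics (§4).

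## 2 CHARACTERIZATION OF THE LEAST ENERGY

### 2.1 Motivation & Design Goal

A class-$u$ feature $h$ has law $P_u=\mathcal N(m_u,I_d)$, with $d$ unrestricted. Enlarging a layout can make all mistakes rare, so layouts must be compared at a fixed size. Given a prior $p_u>0$, the *energy* is $\frac12\sum_u p_u\|m_u\|^2$. This is the quantity that feature weight decay penalizes.

Assume $K\ge2$. Write $o$ for the root, $u\wedge v$ for the lowest common ancestor, and $x\succeq z$ if $x$ is $z$ or an ancestor of $z$. Let $p_x$ be the mass of the classes below $x$, and let $s_x=\log(1/p_x)$.

Each node also has a *reliability* $\lambda_x$. Reliabilities are nonincreasing from the root down, at least $\log2$ at internal nodes, and zero at leaves.

**Definition 1.** A measurable classifier $\hat u(h)$ is *reliable* for a layout if

$$P_u(u\wedge\hat u\succeq x)\le e^{-\lambda_x}\qquad\text{for every class }u\text{ and every }x\succeq u.$$

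For example, if mistakes across $x$ cost $c_x$ and the target severity is $D$, the natural tolerance is $e^{-\lambda_x}=D/c_x$.

### 2.2 Developing the Characterization

**Definition 2.** The *required energy* of a node $z$ is

$$\Lambda(z)=s_z+2(\lambda_o-\lambda_z)+\int_0^1\min_{x\succeq z}\Big(s_x+\frac{\lambda_x-\lambda_z}{\rho^2}\Big)\,d\rho. \tag{2}$$

We set $\bar\Lambda=\sum_u p_u\Lambda(u)$. The *dominance* of the taxonomy is $\eta=\max_x\min\{p_x,\ 1-\lambda_x/\lambda_o\}$.

Thus $\bar\Lambda$ is the entropy of the prior, plus $2\lambda_o$, plus a term that records the shape of the tree. The dominance is at most the largest mass of a child of the root. It is also small for deep binary trees whose heavy nodes have nearly the root's reliability. Throughout, $C$ and $O(\cdot)$ involve only absolute constants.

**Theorem 3.** *Fix any taxonomy, prior and reliabilities as in §2.1.*

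*(i) There are nonnegative edge weights on $\mathcal T$ and a layout faithful to them that has a reliable classifier and satisfies*

$$\tfrac12\|m_u\|^2\le\Lambda(u)+C\Lambda(u)^{3/4}\qquad\text{for every class }u.$$

*The classifier is a linear head with at most one logit per node.*

*(ii) Every layout, in any dimension, that has a reliable classifier satisfies*

$$\sum_u p_u\Big(\Lambda(u)-\tfrac12\|m_u\|^2\Big)_+\le C\bar\Lambda^{7/8}+C\sqrt\eta\,\lambda_o.$$

*Hence the least energy over all layouts, and the least energy over layouts faithful to a reweighting of $\mathcal T$, both equal $\big(1+O(\sqrt\eta+\bar\Lambda^{-1/8})\big)\bar\Lambda$.*

Proofs are given in §A and §B. The last sentence follows from Jensen's inequality and $2\lambda_o\le\bar\Lambda$. Because of the positive part in (ii), spending more on some classes cannot buy a leading-order saving on others.

## 3 PROPOSED LAYOUT AND HEAD

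**Weights.** For $x\ne o$, let $a_x=\Lambda(x)-\Lambda(\operatorname{parent}(x))$, and give the edge above $x$ the weight $2a_x$. With orthonormal vectors $\mathbf e_x$, put

$$m_z=\sum_{x\succeq z,\ x\ne o}\sqrt{2a_x}\,\mathbf e_x.$$

This layout satisfies (1), and $\frac12\|m_z\|^2=\Lambda(z)$. Formula (2) involves only the ancestors of $z$. The weights can therefore be computed from the root down, and the same weight serves every class below an edge.

**Head.** Select the node

$$\hat y=\arg\max_z\sigma_z(h),\qquad\sigma_z(h)=\langle m_z,h\rangle-\Lambda(z)-s_z-\lambda_z, \tag{3}$$

and return any class below it. The logits of internal nodes let the head fall back on a coarse answer, as in Deng et al. (2012).

Rule (3) is a nearest-prototype rule with offsets. When all $a_x>0$, the $m_z$ are affinely independent, so a common translation of the head's prototypes absorbs the offsets.

**Proposition 4.** *Let $s$ and $\lambda$ be real functions on the nodes, with $s_o=0$, $s$ nondecreasing and $\lambda$ strictly decreasing from the root down. Define the layout and head by (2) and (3). Then every $a_x$ is positive, and for every class $u$ and proper ancestor $x$,*

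$$P_u(u\wedge\hat y=x)\le e^{-(\lambda_x-\lambda_u)}\sum_{z\preceq x}e^{-(s_z-s_x)}.$$

When $s_x=\log(1/p_x)$ and the tree has height $H$, the sum is at most $H+1$. A small adjustment of the inputs removes this factor and gives Theorem 3(i).

## 4 CONSEQUENCES

**The flat case.** For a star, (2) gives $\Lambda(u)=(\sqrt{s_u}+\sqrt{\lambda_o})^2$ if $\lambda_o\le s_u$, and $2(s_u+\lambda_o)$ otherwise. Under a uniform prior, this is the classical reliability function of orthogonal signals.

**How much can a taxonomy save?** Let $\Lambda_{\rm flat}$ be the formula for the star with the same prior and the same $\lambda_o$. The corresponding orthogonal layout treats every mistake as maximally severe, so it is also reliable for $\mathcal T$.

**Corollary 5.** *For every class, $\Lambda(u)\le\Lambda_{\rm flat}(u)\le\frac32\Lambda(u)$. The constant $\frac32$ is approached by taxonomies with $\eta\to0$ and $\bar\Lambda\to\infty$.*

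*Proof.* The star's minimum in (2) runs over fewer nodes, which gives the first inequality. Splitting the integral at $\rho=1/2$ gives

$$\int_0^1\min(s_u,\lambda_o/\rho^2)\,d\rho\le\tfrac12(s_u+2\lambda_o).$$

Since $\Lambda(u)\ge s_u+2\lambda_o$, the second inequality follows.

For sharpness, take equiprobable classes in about $\log K$ equal superclasses. Let $\lambda=\log2$ at superclasses and $\lambda_o=\frac14\log K$. Then $\Lambda\sim\frac32\log K$ and $\Lambda_{\rm flat}=\frac94\log K$. □

**Is reweighting necessary?** Take $K$ equiprobable classes in $\sqrt K$ equal superclasses, with taxonomic distance $1$ between siblings and $K$ otherwise. Use tolerances $1/4$ and $1/(4K)$. Sibling prototypes must be at distance at least $1$. A layout faithful to a multiple of the given distances therefore has energy at least $K/8$, whereas $\bar\Lambda=O(\log K)$.

**Is the dominance term necessary?** Some such term is. Consider a star with a uniform prior and $\lambda_o\ge\log K$, so that $\eta=1/K$. A centered simplex with squared edge length $8(\lambda_o+\log K)$ is reliable by the union bound. Its energy is $(1-\eta)\bar\Lambda$.

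**Other notions of severity.** Let $\mathsf d$ be any metric on the classes, such as an arbitrarily weighted tree distance or a graph distance. The *severity of class $u$* is $\mathbb E_u\,\mathsf d(u,\hat u)$.

**Theorem 6.** *For every $\varepsilon>0$ there are $\delta>0$ and $K_0$ with the following property. Let $\mathsf d$ be a metric of diameter $1$ on $K\ge K_0$ equiprobable classes. Suppose that every closed ball of radius $K^{-\delta}$ contains at most $\delta K$ classes.*

*If some layout of energy $\mathcal E$ has a classifier with average severity $D$, then some layout faithful to a tree has energy at most $(1+\varepsilon)\mathcal E+\varepsilon\log K$, and has a linear head under which every class has severity at most $CD\log^2K$.*

*If $\mathsf d$ is the ultrametric of a taxonomy, the tree can be taken to be a reweighting of that taxonomy.*

A proof is given in §C. Tree geometry is thus nearly optimal even when the labels come with no tree.

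## 5 A LIKELIHOOD-MOMENT PERSPECTIVE

A competing layout need not have a center for each subtree, or any orthogonality. To prove Theorem 3(ii), we replace the energy of a subtree's center by a quantity that every family of prototypes has.

### 5.1 Gaussian Background

Let $\gamma$ be standard Gaussian measure. An unmarked $\mathbb E$ is taken under $\gamma$, and $\|Z\|_\theta=(\mathbb EZ^\theta)^{1/\theta}$. We use three known facts.

**(G1)** If $F$ is convex and Lipschitz, then $\theta\mapsto\log\|e^F\|_\theta$ is convex on $(0,\infty)$ (Chen, 2023, Theorem 1).

**(G2)** If $Q\propto e^{-V}\gamma$ with $V$ convex, and $F$ is $L$-Lipschitz, then $\operatorname{Var}_QF\le L^2$ and $Q(F\le\mathbb E_QF-\tau)\le e^{-\tau^2/(2L^2)}$ for $\tau\ge0$ (see Bakry et al., 2014).

**(G3)** If $f$ and $g$ are convex and Lipschitz, then $\operatorname{Cov}_\gamma(f,g)\ge\langle\mathbb E\nabla f,\mathbb E\nabla g\rangle$ (Hu, 1997).

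### 5.2 Propagating a Moment Bound

For a prototype $m_t$, let $P_t=\mathcal N(m_t,I)$ and $L_t=dP_t/d\gamma$. Let $S$ index a nonempty family of at most $n$ prototypes. For nonzero weights $w\ge0$ and $\theta\in[\frac12,1]$, define

$$Z_w=\frac1n\sum_{t\in S}w_tL_t,\qquad|w|_\theta=\Big(\frac1n\sum_{t\in S}w_t^\theta\Big)^{1/\theta},\qquad\psi_{S,n}(\theta)=\min_w\log\frac{\|Z_w\|_\theta}{|w|_\theta}.$$

A single prototype of energy $E$, with $n=1$, has $\psi(\theta)=-(1-\theta)E$. A larger $\psi$ means that mixtures of the family look more like pure noise. We write $\rho=(1-\theta)/\theta$.

In the next two lem**mas**, $N$ is an integer above an absolute constant $N_0$. We assume $n\le e^N$, and $\frac12\|m_t\|^2\le E\le N$ for all $t\in S$.

**Lemma 7 (Starting).** *Suppose there are disjoint sets $A_t$ with $P_t(A_t)\ge\frac12$. Then*

$$\psi_{S,n}(\theta)\ge(1-\theta)(\log n-E)-4\sqrt N.$$

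**Lemma 8 (Merging).** *Let $B=\lceil\exp N^{1/3}\rceil$ and $\Delta=\log B$. Partition $S$ into at most $B$ groups $S_g$ of size at most $n/B$. Suppose there are disjoint sets $A_g$ with $P_t(A_g^c)\le e^{-\lambda}$ for $t\in S_g$, where $0\le\lambda\le N$. Let $\ell\in C^1[\frac12,1]$ satisfy*

$$\ell(1)\le0,\qquad|\ell'|\le4N,\qquad\ell(\theta)+(1-\theta)\ell'(\theta)\ge-\lambda+\tfrac12N^{3/4}. \tag{4}$$

*If $\psi_{S_g,n/B}\ge\ell-\rho\Delta+10\log N$ on $[\frac12,1]$ for every group, then $\psi_{S,n}\ge\ell$ on $[\frac12,1]$.*

So merging distinguishable groups raises a lower bound on $\psi$ by almost $\rho\Delta$, as long as its tangent lines stay safely above the log error probability at $\theta=1$. Minimizing over $w$ prevents a small set of atypical classes from carrying the bound.

**Lemma 9 (Finishing).** *Let $Z_1,\dots,Z_k$, with $k\ge100$, be finite convex combinations of functions $L_t$. Suppose $\|Z_i\|_{1/2}\ge e^{-v}$ for all $i$. Then for some $i\ne j$,*

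$$-\log\mathbb E\min(Z_i,Z_j)\le v+Cv/\sqrt k+C\log(2+v).$$

In a reliable layout with too little energy, Lemmas 7 and 8 make many branches look like noise. Lemma 9 then shows that two of them are confused too often.

This division into a list-decoding step and a Plotkin step follows the plan of Shannon et al. (1967). The convex hull implicit in (2) is familiar from the generalized random energy model (Derrida, 1985), which Merhav (2009) related to hierarchical codes.

## 6 DISCUSSION AND CONCLUSIONS

Under Gaussian drift, with large energy and small dominance, faithfulness costs nothing to leading order on any taxonomy. The right weights are determined by the surprisals of the nodes and the logarithms of their tolerances.

**Limitations.** The noise is isotropic and shared by all classes, and we do not model training. Our head has logits for internal nodes. The error terms are not optimized and give no numerical guarantee for a benchmark with 100 classes. The shape of the tree affects the leading term only when reliabilities vary on the scale of $\bar\Lambda$. We do not determine the optimum when $\eta$ is large.

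**Future work.** The true order of the dominance term lies between $\eta\lambda_o$ and $\sqrt\eta\,\lambda_o$. A second-order version of Theorem 3 would show what a taxonomy saves when tolerances stay bounded away from zero.

## A PROOF OF THEOREM 3(i)

We first attach exponents to each path. We then use them to prove Proposition 4, and finally remove the dependence on depth.

### A.1 Exponents Along a Path

Assume the hypotheses of Proposition 4. Fix a node $z$ and its path $o=x_0,\dots,x_n=z$. Index $s,\lambda,a$ by position on the path, and put $\delta s_i=s_i-s_{i-1}\ge0$ and $\delta\lambda_i=\lambda_{i-1}-\lambda_i>0$.

**Lemma 10.** *There are $\frac12\le\theta_1\le\dots\le\theta_n<1$ such that, with*

$$c_i=\frac{\delta s_i}{\theta_i}+\frac{\delta\lambda_i}{1-\theta_i},\qquad\kappa_i=\theta_i(1-\theta_i),$$

*we have $\sum_{i>l}\kappa_i(a_i-c_i)\ge0$ for every $0\le l<n$.*

*Proof.* Let $i(\rho)$ be the largest minimizer of $s_i+\lambda_i/\rho^2$. If an index is at least as good as an earlier index at some $\rho$, it is better at all smaller $\rho$. Thus $i(\rho)$ is nonincreasing, and it equals $n$ for small $\rho$.

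Put $\rho_i=\sup\{\rho\le1:i(\rho)\ge i\}$ and $\theta_i=1/(1+\rho_i)$. Then

$$\frac1{\theta_i}=1+\int_0^{\rho_i}d\rho,\qquad\frac1{1-\theta_i}=2+\int_{\rho_i}^1\frac{d\rho}{\rho^2}.$$

Summing, with $k=\min(i(\rho),l)$, gives

$$\sum_{i\le l}c_i=s_l+2(\lambda_0-\lambda_l)+\int_0^1\Big(s_k+\frac{\lambda_k-\lambda_l}{\rho^2}\Big)d\rho.$$

Hence $g_l:=\sum_{i\le l}c_i-\Lambda(x_l)\ge0$, and $g_n=0$.

If $\theta_l<\theta_{l+1}$, then $i(\rho)=l$ for some $\rho$. In that case $k$ is a minimizer among $0,\dots,l$ for every $\rho$, so $g_l=0$. Since $a_i-c_i=g_{i-1}-g_i$, summation by parts gives $\sum_{i>l}\kappa_i(a_i-c_i)=\kappa_{l+1}g_l\ge0$ for every $l$. □

Taking $l=n-1$ shows that $a_z\ge c_n>0$.

### A.2 Proof of Proposition 4

Let $X_i=\sigma_{x_i}-\sigma_{x_{i-1}}$. Increments on distinct edges are independent. Under $P_u$, the Gaussian moment formula gives

$$\mathbb E_u\,e^{-(1-\theta_i)X_i}=e^{-\delta\lambda_i-\kappa_i(a_i-c_i)}\quad\text{if }x_i\succeq u, \tag{5}$$

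$$\mathbb E_u\,e^{\theta_iX_i}=e^{-\delta s_i-\kappa_i(a_i-c_i)}\quad\text{otherwise}. \tag{6}$$

Let $x$ have depth $l$, and put $M=\max_{x\succeq y\succeq u}(\sigma_y-\sigma_x)\ge0$. Use the exponents of the path to $u$. The numbers $1-\theta_i$ are nonincreasing and at most $\frac12$, so summation by parts gives $\sum_{i>l}(1-\theta_i)X_i\le M/2$. By (5) and Lemma 10,

$$\mathbb E_u\,e^{-M/2}\le e^{-(\lambda_x-\lambda_u)}.$$

Now fix $z$ with $u\wedge z=x$, and use the exponents of the path to $z$. If $\hat y=z$, then $\sigma_z$ is the largest score on this path, and $\sigma_z-\sigma_x\ge M$. The $\theta_i$ are nondecreasing and at least $\frac12$, so $\sum_{i>l}\theta_iX_i\ge M/2$. This also holds for $z=x$, where it says that $M=0$.

These increments are independent of $M$. Markov's inequality, (6) and Lemma 10 give

$$P_u(\hat y=z\mid M)\le e^{-M/2}e^{-(s_z-s_x)}.$$

Take expectations and sum over $z$. □

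### A.3 Removing the Depth

Let $\bar\lambda_x=\lceil\sqrt{\lambda_x}\rceil^2$. Contract every edge along which $\bar\lambda$ is constant, keeping the upper endpoint, and give these edges weight zero. All leaves survive. The depth $k_x$ of a node in the contracted tree is at most $\lceil\sqrt{\lambda_o}\rceil$.

Apply Proposition 4 to this tree, with

$$\tilde s_x=s_x+k_x\log2,\qquad\tilde\lambda_x=\bar\lambda_x-k_x\log4.$$

The descendants of $x$ at a fixed depth have total mass at most $p_x$, so the sum in the proposition is at most $2$. Therefore

$$\mathbb E_u\big[e^{\lambda_{u\wedge\hat u}}\mathbf 1_{\hat u\ne u}\big]\le2\sum_{k\ge1}4^{-k}<1. \tag{7}$$

Reliability follows by Markov's inequality.

For the energy, let $b=C\sqrt{\lambda_o}$. Each $x\succeq u$ has a surviving representative $y$ with $\tilde s_y\le s_x+b$ and $\tilde\lambda_y-\tilde\lambda_u\le\lambda_x+b$. The new integrand in (2) is also at most $s_u+b$. It thus exceeds the old integrand by at most $b+\min(s_u,b/\rho^2)$. Consequently

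$$\tfrac12\|m_u\|^2\le\Lambda(u)+4b+2\sqrt{bs_u}\le\Lambda(u)+C\Lambda(u)^{3/4}.\qquad\square$$

## B PROOF OF THEOREM 3(ii)

We prove the three lemmas of §5 and then combine them.

### B.1 Proof of Lemma 7

First take any $S'\subseteq S$ of size $k\ge1$. Put $\hat Z=\frac1k\sum_{t\in S'}L_t$ and $g_t=\log(k\hat Z/L_t)$. Since the $A_t$ are disjoint,

$$\frac1k\sum_{t\in S'}\mathbb E_{P_t}[e^{g_t}\mathbf 1_{A_t}]\le1.$$

The function $g_t$ is $2\sqrt{2N}$-Lipschitz. By (G2), conditioning on $A_t$ changes its $P_t$-mean by at most $4\sqrt{2N}$. Jensen's inequality now bounds the average of $\mathbb E_{P_t}g_t$ by $\log2+4\sqrt{2N}$. Hence

$$\mathbb E[\hat Z\log\hat Z]\le E-\log k+6\sqrt N.$$

The left side is the derivative of $\log\|\hat Z\|_\theta$ at $\theta=1$. By (G1),

$$\log\|\hat Z\|_\theta\ge(1-\theta)(\log k-E)-3\sqrt N. \tag{8}$$

Now let $|w|_\theta=1$, so that $\nu_t=w_t^\theta/n$ is a probability vector. Then

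$$\nu\{t:w_t<N^{-4}\}\le N^{-2},\qquad\max_tw_t\le e^{2N}. \tag{9}$$

Thus some set $S'=\{t:\omega\le\log w_t\le\omega+1\}$ has $\nu(S')\ge N^{-2}$. With $q=|S'|/n$, this implies $\omega+\theta^{-1}\log q\ge-1-4\log N$.

Since $Z_w\ge e^\omega q\hat Z$, (8) gives

$$\log\|Z_w\|_\theta\ge\omega+(2-\theta)\log q+(1-\theta)(\log n-E)-3\sqrt N.$$

Finally, $q\le1$ and $2-\theta\le1/\theta$. □

### B.2 Proof of Lemma 8

Let $(w,\theta)$ minimize $\log(\|Z_w\|_\theta/|w|_\theta)-\ell(\theta)$. A minimizer exists by compactness. Suppose that the minimum is negative. Then $\theta<1$, because $\|Z_w\|_1=|w|_1$ and $\ell(1)\le0$.

Normalize $|w|_\theta=1$, and discard indices with $w_t=0$. Write $Z=Z_w$, $\psi=\log\|Z\|_\theta$ and $\nu_t=w_t^\theta/n$. Below, $\ell$ and $\ell'$ are evaluated at $\theta$.

**Step 1: the hypothesis on the groups.** For $S'\subseteq S$, put $Z'_g=\frac1n\sum_{t\in S_g\cap S'}w_tL_t$. Since $\theta\rho=1-\theta$, the hypothesis gives $\mathbb E(Z'_g)^\theta\ge N^5e^{\theta\ell}\nu(S_g\cap S')$. Thus

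$$\sum_g\mathbb E(Z'_g)^\theta\ge N^5e^{\theta\ell}\nu(S'). \tag{10}$$

Taking $S'=S$ and using $Z'_g\le Z$ yields

$$\ell-2\Delta\le\psi<\ell. \tag{11}$$

**Step 2: optimality conditions.** Define a joint law on $(t,h)$ by

$$Q(t,dh)=e^{-\theta\psi}\,\frac{w_t}{n}\,L_tZ^{\theta-1}\,\gamma(dh).$$

Its $h$-marginal is $e^{-\theta\psi}Z^\theta\gamma$. Stationarity in $\log w_t$ says that its $t$-marginal is $\nu$. The conditional law $Q_t\propto L_tZ^{\theta-1}\gamma$ satisfies (G2), because $\log Z$ is convex and $\theta<1$.

Put

$$z_t=\mathbb E_{Q_t}\log Z,\qquad Y_t=z_t-\log w_t-\psi-\theta\ell'.$$

The $\theta$-derivative of the objective equals $\mathbb E_\nu Y/\theta$. It is nonnegative since $\theta<1$.

We next bound $Y_t$ from above. The reverse Minkowski inequality and $|w|_1\ge|w|_\theta$ give $\psi\ge-(1-\theta)N$. Stationarity gives $\mathbb E_{Q_t}Z^{1-\theta}=w_t^{1-\theta}e^{-\theta\psi}$. By Jensen's inequality, $z_t-\log w_t\le N$, and so $Y_t\le6N$.

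It follows that $\nu(Y\ge-1)\ge1/(6N+1)$. By (9), there is $\omega\in[-4\log N,2N]$ such that

$$S'=\{t:Y_t\ge-1,\ \omega\le\log w_t\le\omega+1\}\qquad\text{has}\qquad\nu(S')\ge N^{-3}.$$

Use this $S'$ from now on, and let $Z'=\sum_gZ'_g$.

**Step 3: many groups overlap where $Z$ is large.** Set

$$z=\omega+\psi+\theta\ell'-1-\sqrt{8N\Delta},\qquad H=\{\log Z\ge z\}.$$

Since $\log Z$ is $\sqrt{2N}$-Lipschitz, (G2) gives $Q_t(H^c)\le B^{-2}$ for $t\in S'$. The ratio $Z'/Z$ equals $Q(t\in S'\mid h)$. By Jensen's inequality,

$$\mathbb E_Q[(Z'/Z)^\theta\mathbf 1_{H^c}]\le B^{-2\theta}\le B^{-1}. \tag{12}$$

Let $W(h)$ be the geometric mean of the $N$ largest values $Z'_g(h)$, padded with zeros if necessary. Then $W\le Z'\le Z$, and

$$\sum_g(Z'_g)^\theta\le NZ^\theta+BW^\theta.$$

Together with (10)–(12), this gives $N^2\le N+1+B\,\mathbb E_Q[(W/Z)^\theta\mathbf 1_H]$. Hence

$$\mathbb E_Q[(W/Z)^\theta\mathbf 1_H]\ge B^{-1}. \tag{13}$$

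In particular, at least $N$ of the $Z'_g$ are nonzero. So $\log W$ is a finite maximum of averages of convex Lipschitz functions. By (G1), $\chi(\phi)=\log\|W\|_\phi$ is convex.

**Step 4: extrapolating to $\phi=1$.** Let $\alpha=N^{-1/3}$ and $\phi=\theta+\alpha(1-\theta)$. By (13) and Jensen's inequality,

$$\mathbb EW^\phi\ge e^{\theta\psi+(\phi-\theta)z}\,\mathbb E_Q[(W/Z)^\phi\mathbf 1_H]\ge e^{\theta\psi+(\phi-\theta)z}B^{-\phi/\theta}.$$

Thus $\chi(\phi)\ge\psi+(\phi-\theta)(z-\psi)/\phi-2\Delta$. Convexity and $\chi(\theta)\le\psi$ give $\chi(\phi)\le(1-\alpha)\psi+\alpha\chi(1)$.

We have $|z-\psi|=O(N)$ and $\Delta=O(N^{1/3})$. Using (11), we obtain

$$\chi(1)\ge\psi+\frac{1-\theta}{\phi}(z-\psi)-\frac{2\Delta}{\alpha}\ge\ell+(1-\theta)\ell'+\rho\omega-O(N^{2/3}). \tag{14}$$

**Step 5: overlap forces mistakes.** Let $\pi=\mathbb EZ'\le e^{(1-\theta)\omega+1}$. The second largest of the $Z'_g$ is at most $\sum_gZ'_g\mathbf 1_{A_g^c}$, whose mean is at most $\pi e^{-\lambda}$. By Hölder's inequality,

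$$\mathbb EW\le\pi^{1/N}(\pi e^{-\lambda})^{1-1/N}\le\pi e^{1-\lambda}.$$

So $\chi(1)\le(1-\theta)\omega+2-\lambda$. Also $\rho\omega-(1-\theta)\omega\ge-2\log N$. Comparing with (14),

$$\ell+(1-\theta)\ell'\le-\lambda+O(N^{2/3}).$$

This contradicts (4) when $N_0$ is large. □

### B.3 Proof of Lemma 9

We may increase $v$ to exceed a large absolute constant. Following a device also used by Mulgund (2026), we add a common Gaussian coordinate $h_0$. Put

$$\tau^2=40v/\sqrt k,\qquad v'=v+\tau^2/4\le2v,\qquad F_i=\log Z_i+\tau h_0-\tau^2/2.$$

Each $F_i$ is convex, with $\mathbb Ee^{F_i}=1$ and $\mathbb Ee^{F_i/2}\ge e^{-v'/2}$. Moreover, $\mathbb E\min(e^{F_i},e^{F_j})=\mathbb E\min(Z_i,Z_j)$.

**Choosing thresholds.** The function $\varphi_i(y)=e^{y/2}\,\mathbb E(F_i-y)_+$ has integral $4\,\mathbb Ee^{F_i/2}$. It is bounded by $(1+|y|)e^{-|y|/2}$. Its maximum is therefore attained at some $y_i\in[-3v,3v]$, and $f_i=(F_i-y_i)_+$ satisfies

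$$\mathbb Ef_i\ge\frac{e^{-(y_i+v')/2}}{2v}. \tag{15}$$

The law of $F_i$ has no atoms, so $\varphi_i'(y_i)=0$. This reads $\gamma(F_i>y_i)=\frac12\mathbb Ef_i$. Hence the $h_0$-coordinate of $\beta_i=\mathbb E\nabla f_i/\mathbb Ef_i$ is $\tau/2$.

By integration by parts, $\beta_i$ is the mean of the law $f_i\gamma/\mathbb Ef_i$. Its squared norm is at most twice that law's relative entropy with respect to $\gamma$. Jensen's inequality, (15) and $\mathbb Ef_i^2\le2e^{-y_i}$ then give

$$\|\beta_i\|^2\le2\log\frac{\mathbb Ef_i^2}{(\mathbb Ef_i)^2}\le5v.$$

**Choosing a pair.** At least $\sqrt k$ of the $y_i$ lie in one interval of length $12v/\sqrt k$. Delete the $h_0$-coordinate from the corresponding $\beta_i$. The squared norm of their sum is nonnegative, so two of them have inner product at least $-5v/(\sqrt k-1)\ge-\tau^2/4$.

For this pair, $\langle\beta_i,\beta_j\rangle\ge0$. By (G3), $\mathbb Ef_if_j\ge\mathbb Ef_i\,\mathbb Ef_j$.

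Let $y=\min(y_i,y_j)$ and $T=4v$. Pointwise,

$$f_if_j\le T^2\mathbf 1_{\{F_i>y,\,F_j>y\}}+f_i^2\mathbf 1_{f_i>T}+f_j^2\mathbf 1_{f_j>T}.$$

Each of the last two terms has mean at most $T^2e^{-T-y}$. By (15),

$$\mathbb E\min(Z_i,Z_j)\ge e^y\gamma(F_i>y,F_j>y)\ge\frac{e^{-v-16v/\sqrt k}}{64v^4}-2e^{-4v}.$$

For large $v$, the subtracted term is at most half the first term. □

### B.4 Combining the Lemmas

Order the leaves as in a planar drawing, and divide $[0,1)$ into consecutive intervals of lengths $p_u$. Each node $x$ then corresponds to an interval of length $p_x$. Let $u(t)$ be the class at position $t$.

We prove a more general statement, which §C also uses.

**Proposition 11.** *Let $G\subseteq[0,1)$ and $t\mapsto m_t$ be measurable. Suppose that one classifier satisfies $P_t(u(t)\wedge\hat u\succeq x)\le e^{-\lambda_x}$ for all $t\in G$ and $x\succeq u(t)$. Let $\lambda_*\in[0,\lambda_o]$, and suppose that $p_x\le\eta_*$ whenever $\lambda_x<\lambda_*$. Then*

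$$\int_G\Big(\Lambda(u(t))-\tfrac12\|m_t\|^2\Big)_+dt\le C\bar\Lambda^{7/8}+2(\lambda_o-\lambda_*)+C\sqrt{\eta_*}\,\lambda_o.$$

Theorem 3(ii) is the case $G=[0,1)$, $m_t=m_{u(t)}$, $\eta_*=\eta$ and $\lambda_*=(1-\eta)\lambda_o$.

*Proof.* Let $\hat t$ be the midpoint of the interval of $\hat u$.

**Bundles.** If $\lambda_*>0$, the highest nodes with $\lambda_x<\lambda_*$ partition $[0,1)$. Put $\eta'=\max(\eta_*,1/\lambda_o)$. Group these nodes greedily into at most $\lambda_o+1$ *bundles*, each of mass at most $2\eta'$. For $t\in G$, the estimate $\hat t$ leaves the bundle of $t$ with probability at most $e^{-\lambda_*}$. If $\lambda_*=0$, use a single bundle.

**Scales.** Assign to $t\in G$ the least power of two $N\ge\max(N_0,\Lambda(u))$, where $u=u(t)$. Then $s_u\le N$ and $\lambda_o\le N$. Points with $\frac12\|m_t\|^2>N$ contribute nothing, so assume $E:=\lceil\frac12\|m_t\|^2\rceil\le N$.

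Take $B$ and $\Delta$ from Lemma 8, and set $J=\max(0,\lfloor s_u/\Delta\rfloor-1)\le N^{2/3}$. A *level-$j$ cell* is a $B$-adic interval of length $B^{-j}$. Discard $t$ if, for some $1\le j\le J$, it is within $B^{-j-1}$ of an endpoint of its level-$j$ cell. For each $N$, this removes measure at most $2N/B$.

For $0\le j<J$, let $x_j$ be the lowest ancestor of $u$ with $s_{x_j}<(j+2)\Delta$. This node is internal. The interval of its child toward $u$ has length at most $B^{-j-2}$, so it lies in the level-$(j+1)$ cell of $t$. Therefore

$$P_t\big(\hat t\text{ leaves the level-}(j+1)\text{ cell of }t\big)\le e^{-\lambda_{x_j}}\le\tfrac12. \tag{16}$$

Put $b_j=\max(0,\lfloor\lambda_{x_j}-N^{3/4}\rfloor)$ and $b_J=0$.

**Pieces.** A *piece* consists of the remaining points that share $N,E,J,b_0,\dots,b_J$ and a bundle. For each $N$, there are at most $(N+1)^{N^{2/3}+3}$ pieces. Discard those of measure below $\exp(-N^{3/4})$.

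When $N_0$ is large, the total measure discarded at scale $N$ is at most $N^{-2}$. All discarded points together contribute $O(1)$ to the integral.

**Induction within a piece.** Fix a remaining piece $\mathcal A$. Let $S$ contain one of its points from each level-$J$ cell that it meets. Let $j_*$ be the first index with $b_{j_*}=0$. For $j\le j_*$, define

$$\Xi_j(\rho)=(J-j)\Delta+\int_0^\rho\min_{j\le i\le J}\Big((i-j)\Delta+\frac{b_i}{r^2}\Big)dr,$$

$$\ell_j(\theta)=(1-\theta)\big(\Xi_j(\rho)-E\big)-\epsilon_j,\qquad\epsilon_j=4\sqrt N+10(j_*-j)\log N\le\tfrac12N^{3/4}.$$

We claim that $\psi_{S\cap I,\,B^{J-j}}\ge\ell_j$ for every level-$j$ cell $I$ that meets $S$.

At $j=j_*$ the integral vanishes, and the claim follows from Lemma 7 and (16). If $J=0$, the family is a singleton and we take $A_t$ to be the whole space.

For $j<j_*$, the function $\ell_j$ is $C^1$, with $\ell_j(1)\le0$. Since $0\le\Xi_j\le2N$ and $0\le\Xi_j'\le N$, we have $|\ell_j'|\le4N$. Differentiation gives

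$$\ell_j+(1-\theta)\ell_j'=-\rho^2\Xi_j'(\rho)-\epsilon_j\ge-b_j-\tfrac12N^{3/4}.$$

Also $\Xi_j\le\Xi_{j+1}+(1+\rho)\Delta$, so $\ell_{j+1}\ge\ell_j-\rho\Delta+10\log N$. By (16), Lemma 8 applies with the level-$(j+1)$ cells as groups and $\lambda=b_j+N^{3/4}$. This proves the claim.

Let $\hat Z_{\mathcal A}$ be the average of $L_t$ over $S$, and put $v_{\mathcal A}=-\log\|\hat Z_{\mathcal A}\|_{1/2}\ge0$. Use the claim with $j=0$, $\theta=\frac12$ and $w\equiv1$. Since $|S|/B^J\ge\exp(-N^{3/4})$,

$$2v_{\mathcal A}\le E-\Xi_0(1)+3N^{3/4}.$$

We now compare $\Xi_0$ with (2). For $t\in\mathcal A$ and each $0\le j\le J$, some $x\succeq u(t)$ has $s_x\le(j+2)\Delta$ and $\lambda_x\le b_j+2N^{3/4}$. For $j=J$, take $x=u(t)$. The integrand of (2) thus exceeds that of $\Xi_0$ by at most $2\Delta+\min(N,2N^{3/4}/\rho^2)$. Integrating gives $\Lambda(u(t))\le\Xi_0(1)+2\lambda_o+CN^{7/8}$. Hence

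$$\Lambda(u(t))-\tfrac12\|m_t\|^2\le2(\lambda_o-v_{\mathcal A})+CN^{7/8}\qquad(t\in\mathcal A). \tag{17}$$

By Jensen's inequality, the last term integrates to $O(\bar\Lambda^{7/8})$. This finishes the case $\lambda_*=0$.

**Comparing bundles.** In each bundle that has a remaining piece, select the piece with the least $v_{\mathcal A}$. Order these values as $v_1\le v_2\le\cdots$, and let $\pi_k$ be the mass of the $k$-th bundle.

Mixtures from different bundles satisfy $\mathbb E\min(\hat Z_{\mathcal A},\hat Z_{\mathcal A'})\le2e^{-\lambda_*}$. Applying Lemma 9 to the first $k$ of them gives

$$(\lambda_*-v_k)_+\le C\lambda_o/\sqrt k+C\log(2+\lambda_o).$$

For $k<100$, this holds because $v_k\ge0$.

Since $\pi_k\le2\eta'$ and $\sum_k\pi_k\le1$, splitting the sum at $k=1/\eta'$ gives $\sum_k\pi_k/\sqrt k\le5\sqrt{\eta'}$. Finally, $\sqrt{\eta'}\,\lambda_o\le\sqrt{\eta_*}\,\lambda_o+\sqrt{\lambda_o}$. Integrating the positive part of (17) proves the proposition. □

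## C PROOF OF THEOREM 6

Every $K$-point metric admits a random ultrametric $c\ge\mathsf d$ with $\mathbb E\,c(u,v)\le C_1\log K\cdot\mathsf d(u,v)$ (Fakcharoenphol et al., 2004). We may truncate $c$ at $1$. Choose a realization under which the given classifier has average $c$-severity at most $C_1D\log K$. If $\mathsf d$ is already an ultrametric, take $c=\mathsf d$. Write $c(u,v)=c_{u\wedge v}$ on the associated tree.

Let $D'=C_1D\log^2K$. If $D'\ge\frac12$, the zero layout suffices. Otherwise, make the highest nodes with $c_x\le2D'$ into leaves, and put $\lambda_x=\log(c_x/D')$ at the remaining internal nodes. Let $\bar\Lambda$ refer to this pruned taxonomy.

**Upper bound.** Apply Theorem 3(i), giving all classes below a new leaf the same prototype. The energy is at most $\bar\Lambda+C\bar\Lambda^{3/4}$. By (7), every class has severity at most $3D'$.

**Lower bound.** Give each original class a subinterval of length $1/K$, on which $m_t$ is its prototype in the given layout. Let $G$ be the union of the subintervals of classes with $c$-severity at most $D'$. By Markov's inequality, $G$ has measure at least $1-1/\log K$, and it satisfies the hypothesis of Proposition 11.

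Put $\lambda_*=\lambda_o-\delta\log K$ if this is at least $\log2$, and $\lambda_*=0$ otherwise. A node with $\lambda_x<\lambda_*$ has $\mathsf d$-diameter at most $K^{-\delta}$, and hence mass at most $\delta$.

The proof of Corollary 5 gives $\Lambda(u)\le\frac32(\log K+2\lambda_o)$, which bounds the contribution of the complement of $G$. Proposition 11 therefore yields

$$\mathcal E\ge\Big(1-C\sqrt\delta-\frac{C}{\log K}\Big)\bar\Lambda-C\bar\Lambda^{7/8}-2\delta\log K-C.$$

For any $\varepsilon'>0$, the terms $C\bar\Lambda^{7/8}$ and $C\bar\Lambda^{3/4}$ are at most $\varepsilon'\bar\Lambda$ plus a constant depending only on $\varepsilon'$. Choose $\varepsilon'$ and $\delta$ small in terms of $\varepsilon$, and then choose $K_0$ large. This gives $\bar\Lambda+C\bar\Lambda^{3/4}\le(1+\varepsilon)\mathcal E+\varepsilon\log K$. □
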